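\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Sharp Bound for Inverse-Free Factorized Solutions\\ to a Sparse Tropical Extremal Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
The minimizers of the function $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$ over an idempotent semifield are known to take the form $\bm{x}=B\bm{u}$, where $B$ is a Kleene star that factors along the block-triangular form of $A$. The question is examined of how small a factorization of $B$ can be. The factorization must serve all matrices with a given pattern of nonzero entries, and must either have inverse-free entries or consist of square factors that dominate the identity. Its size is the number of nonconstant entries in the factors, and the cost of precomputing these entries is not counted. For matrices of order $n$ with boundedly many nonzero entries in each row and column, the least size is shown to be $\Theta(n^{3/2})$ in the worst case, where the block-triangular formula has size of order $n^{2}$. For the same matrices, the dependence on the number of factors and on the order of the diagonal blocks is found up to constant factors. For matrices with $m\geq n$ nonzero off-diagonal entries, the worst-case size lies between $\Omega(n\sqrt{m})$ and $O(n\sqrt{m\log(2m/n)})$.
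\end{abstract}

\section{Introduction}

Many extremal problems of tropical (idempotent) algebra \cite{Baccelli,Butkovic} reduce to linear inequalities, and so have solution sets generated by a Kleene star. One example is the problem of Krivulin \cite{Krivulin12}, which is to minimize $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$. Its solutions are written as $\bm{x}=B\bm{u}$, where $\bm{u}$ ranges over a box and $B$ is a product built from the block-diagonal and block-triangular parts of $A$. The minimum value stated in \cite{Krivulin12} was corrected in \cite{Krivulin15}, and the form of the solution survives the correction. The shape of the product depends only on where the nonzero entries of $A$ are, and it permits fast evaluation when the diagonal blocks are small. For an irreducible matrix of order $n$, however sparse, the product collapses to one full matrix.

Other factorizations that depend only on the pattern come from iteration and from Gaussian elimination \cite{Carre,Tarjan}. Both can take of the order of $n^{2}$ operations per vector when the matrix has only $O(n)$ nonzero entries. For elimination this is shown in \cite{LiptonRoseTarjan}. For iteration in any fixed order, Eppstein \cite{Eppstein} proves the bound $\Omega(mn/\log n)$, where $m$ is the number of nonzero entries, and related bounds are given in \cite{JuknaSchnitger,Atalig}. These results do not cover factors with freely precomputed entries. Smaller representations are known when their shape may depend on the numerical data, either exact \cite{UllmanYannakakis} or approximate \cite{Assadi,Haeupler}, but such a representation is not one formula for all data. We know of no earlier subquadratic inverse-free formula for arbitrary sparse patterns.

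In this paper, we find how far the factorized solution of \cite{Krivulin12} can be improved. We consider factorizations that hold for all matrices of a given pattern, and that either have inverse-free entries or consist of square factors dominating the identity. For patterns of bounded degree, we prove that $\Omega(n^{3/2})$ nonconstant entries are needed in the worst case, and we give a formula that attains this bound. For patterns with $m\geq n$ entries, the lower bound is $\Omega(n\sqrt{m})$ and is attained within a factor $O(\sqrt{\log(2m/n)})$. The main tool is a lemma that builds a long simple path in an expander while avoiding prescribed pairs of vertices at prescribed positions.

Section~\ref{S-Basic} fixes the notation and quotes the facts we need. Section~\ref{S-Problem} recalls the extremal problem and defines the factorizations. Section~\ref{S-Bounds} proves the main result, and then treats reducible matrices, straight-line programs, and limits on the number of factors and on fill-in. It ends with an example showing that some restriction on the factors is necessary.

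\section{Basic Definitions and Results}\label{S-Basic}

The algebraic notation follows \cite{Krivulin12}. Proofs of the standard facts about matrices can be found in \cite{Baccelli,Butkovic}.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative idempotent semifield in which $\oplus$ is the maximum for a linear order and rational powers are defined. We assume that $\mathbb{X}\ne\{\mathbb{0},\mathbb{1}\}$. The main example is $\mathbb{R}_{\max,+}$. For $a\ne\mathbb{0}$ and rational $r\ne0$, the function $ax^{r}$ takes all nonzero values, and so is unbounded.

A monomial is an expression $ax_{1}^{r_{1}}\cdots x_{m}^{r_{m}}$ with $a\ne\mathbb{0}$ and nonnegative rational exponents. A polynomial is a finite sum of monomials, the empty sum being $\mathbb{0}$. Every expression made of variables, constants, sums, products and roots, without inverses, is a polynomial.

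A vector $\bm{x}$ with no zero components is regular, and $\bm{x}^{-}$ is then the row vector $(x_{i}^{-1})$. Exponents, cardinalities, probabilities and real vectors are handled in ordinary arithmetic.

\subsection{Matrices and Patterns}

For a matrix $C\in\mathbb{X}^{n\times n}$ we write
$$
\Tr(C)=\tr C\oplus\cdots\oplus\tr C^{n},
\qquad
C^{\ast}=I\oplus C\oplus\cdots\oplus C^{n-1}.
$$

A \emph{pattern} is a directed graph $G$ without loops on the vertices $1,\ldots,n$. Its degree is the largest in-degree or out-degree of a vertex. We denote by $\mathcal{C}(G)$ the set of matrices $C$ such that $\Tr(C)\leq\mathbb{1}$, and $c_{ij}\ne\mathbb{0}$ exactly when $(j,i)$ is an arc of $G$. Strongly connected patterns correspond to irreducible matrices.

For $C\in\mathcal{C}(G)$, the entry $(C^{\ast})_{ij}$ is the largest weight of a simple path from $j$ to $i$, where the weight is the product of the entries on the arcs. The diagonal entries of $C^{\ast}$ equal $\mathbb{1}$, and $C^{\ast}C^{\ast}=C^{\ast}$.

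\subsection{Expanders}

Throughout the paper, $d=200000$ and $\varepsilon=10^{-6}$. The constants are not optimized.

Given a simple undirected $d$-regular graph, let $W$ be its real adjacency matrix divided by $d$. We call the graph an \emph{expander} if $W$ has Euclidean operator norm at most $1/200$ on the vectors with zero sum. An expander is regarded as a pattern with two opposite arcs for each edge.

By Friedman's theorem \cite{Friedman,Bordenave}, with probability tending to one, all adjacency eigenvalues but the largest of a uniformly random simple $d$-regular graph on $n$ vertices have modulus at most $2\sqrt{d-1}+1$. This number is less than $d/200$. Hence there is a constant $n_{\ast}\geq1/\varepsilon$ such that expanders of all orders $n\geq n_{\ast}$ exist.

If a real vector $y$ has at most $8\varepsilon n$ nonzero components, then its projection on the constant vectors has norm at most $\sqrt{8\varepsilon}\,\|y\|$. For such a vector,
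\begin{equation}\label{I-W}
\|Wy\|\leq\left(1/200+\sqrt{8\varepsilon}\right)\|y\|\leq\|y\|/100.
\end{equation}

\section{The Extremal Problem and Its Factorized Solutions}\label{S-Problem}

The problem of \cite{Krivulin12} has as data a matrix $A\in\mathbb{X}^{n\times n}$ and vectors $\bm{p},\bm{q}\in\mathbb{X}^{n}$, and asks for the regular vectors $\bm{x}$ that attain
\begin{equation}\label{P-main}
\min\ (\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}).
\end{equation}

\begin{theorem}[{\cite[Corollary~6]{Krivulin15}}]\label{T-known}
Suppose that the spectral radius $\lambda=\bigoplus_{r=1}^{n}\tr^{1/r}(A^{r})$ is nonzero and that $\bm{q}$ is regular. Then the minimum in \eqref{P-main} is
$$
\mu=\lambda\oplus\bigoplus_{r=0}^{n-1}(\bm{q}^{-}A^{r}\bm{p})^{1/(r+2)}.
$$
With $B=(\mu^{-1}A)^{\ast}$, the solutions are the vectors $\bm{x}=B\bm{u}$, where $\bm{u}$ is regular and $\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}B)^{-}$.
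\end{theorem}

The value given in \cite{Krivulin12} keeps only the term $r=0$ of the sum and can be too small. The difference plays no part below.

Let $C$ be the off-diagonal part of $\mu^{-1}A$, so that $B=C^{\ast}$. Every matrix $C\in\mathcal{C}(G)$ arises in this way. Indeed, take $A=I\oplus C$, $\bm{p}=\mathbb{0}$ and any fixed regular $\bm{q}$. Then $\mu=\mathbb{1}$ by either formula, and the box for $\bm{u}$ contains a multiple of every regular vector. A matrix is determined by its action on regular vectors. Thus a product of matrices that gives the map $\bm{u}\mapsto B\bm{u}$ on these instances must equal $C^{\ast}$ for all $C\in\mathcal{C}(G)$.

A \emph{factorization} over $G$ is an identity
\begin{equation}\label{E-fact}
C^{\ast}=F_{k}(C)\cdots F_{1}(C),
\qquad
C\in\mathcal{C}(G),
\end{equation}
where the factors have fixed conforming dimensions and their entries are functions of $C$. Its \emph{size} is the total number of nonconstant entries in the $k$ factors, a repeated factor being counted each time. The size is the number of multiplications by data-dependent values needed to obtain a solution from its parameter $\bm{u}$. The work of finding $\mu$ and the entries, which is done once, is not counted.

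We call a factorization \emph{admissible} if it is of at least one of two types.
\begin{enumerate}
\item It is \emph{inverse-free} if all entries are polynomials in the nonzero entries of $C$. The factors may be rectangular and of any dimensions.
\item It is \emph{in-place} if all factors are $n\times n$ matrices with $F_{t}(C)\geq I$. The entries may be arbitrary functions of $C$. Every product of Kleene stars is of this type.
\end{enumerate}

The solution in \cite{Krivulin12} uses the lower block-triangular normal form, with diagonal blocks of orders $n_{1},\ldots,n_{s}$. If $D$ and $T$ are the block-diagonal and strictly block-triangular parts of $C$, it reads
$$
C^{\ast}=(D^{\ast}T)^{\ast}D^{\ast}.
$$
Let $D_{i}$ and $T_{i}$ be the $n\times n$ matrices that keep only block row $i$ of $D$ and $T$. Since a path visits the blocks in increasing order, the formula can be expanded as
\begin{equation}\label{E-block}
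C^{\ast}=D_{s}^{\ast}(I\oplus T_{s})\cdots D_{1}^{\ast}(I\oplus T_{1}).
\end{equation}
This factorization is of both types. For a pattern with $m$ arcs, its size is at most $m+\sum_{i}n_{i}(n_{i}-1)$, and it is $n(n-1)$ in the irreducible case.

Iteration gives $C^{\ast}=(I\oplus C)^{n-1}$, of size $(n-1)m$. Elimination \cite{Carre,Tarjan} gives a factorization whose size is the number of nonzero off-diagonal entries in the two triangular factors. These are also of both types.

\section{Bounds on the Size of Factorizations}\label{S-Bounds}

We first prove three lemmas. The first gives a new factorization, and the other two lead to the lower bounds.

\subsection{A Short Factorization}

For a set $R$ of ordered pairs of distinct vertices, let $C_{R}^{\ast}$ be the matrix that keeps the entries $(C^{\ast})_{ij}$ with $(j,i)\in R$ and is zero elsewhere.

We cross the middle of a long path in one step, as Ullman and Yannakakis \cite{UllmanYannakakis} do. Their sample of vertices serves the optimal paths of one matrix. To serve all paths at once we sample pairs, as in the construction of graphs in which any two large sets are joined by an edge \cite{Pippenger}.

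\begin{lemma}\label{L-upper}
For every pattern $G$ with $n$ vertices and $m$ arcs, and every integer $\ell\geq1$, there is a set $R$ with
$$
|R|\leq\frac{4n^{2}}{\ell}\left(1+\ln\left(1+\frac{m}{n}\right)+\frac{\ln n}{\ell}\right)
$$
such that
\begin{equation}\label{E-new}
C^{\ast}=(I\oplus C)^{\ell}(I\oplus C_{R}^{\ast})(I\oplus C)^{\ell},
\qquad
C\in\mathcal{C}(G).
\end{equation}
\end{lemma}
\begin{proof}
Let $d_{v}$ be the out-degree of $v$, and put
$$
\omega_{v}=1+\ln(1+d_{v})+(\ln n)/\ell.
$$
For a simple path $X$ with $\ell$ vertices, write $\omega(X)=\sum_{v\in X}\omega_{v}$. The product $\prod_{v\in X}(1+d_{v})^{-1}$ is at most the probability that a random walk from the first vertex of $X$ follows $X$. These products therefore sum to at most $n$, which gives
$$
\sum_{X}e^{-\omega(X)}\leq e^{-\ell}.
$$

Put each pair $(v,w)$ of distinct vertices into $R$ independently with probability $\min\{1,(\omega_{v}+\omega_{w})/\ell\}$. For disjoint simple paths $X$ and $Y$ with $\ell$ vertices each, $R$ misses $X\times Y$ with probability at most $e^{-\omega(X)-\omega(Y)}$. The probability that this happens for some $X$ and $Y$ is at most $e^{-2\ell}<1/2$.

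The expectation of $|R|$ is at most $(2n/\ell)\sum_{v}\omega_{v}$. By concavity of the logarithm, this is at most half of the stated bound. Markov's inequality now yields a set $R$ that obeys the bound and meets every $X\times Y$.

Each factor in \eqref{E-new} is at most $C^{\ast}$, and hence so is the product. Conversely, take a simple path from $j$ to $i$. If it has at most $2\ell$ arcs, its weight is at most the entry $(i,j)$ of $(I\oplus C)^{2\ell}$. Otherwise, $R$ contains a pair $(v,w)$ with $v$ among its first $\ell$ vertices and $w$ among its last $\ell$ vertices. The part between $v$ and $w$ has weight at most $(C^{\ast})_{wv}$, and each of the other two parts has fewer than $\ell$ arcs. In both cases the weight is at most the entry $(i,j)$ of the product.
\end{proof}

\subsection{From Factorizations to Covers}

Let $R_{1},\ldots,R_{k}$ be sets of ordered pairs of distinct vertices. A \emph{route} for a simple path $P$ is a sequence $w_{0},\ldots,w_{k}$ of vertices of $P$ that starts at the first vertex of $P$, ends at the last, and satisfies
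$$
w_{t-1}=w_{t}
\quad\text{or}\quad
(w_{t-1},w_{t})\in R_{t},
\qquad
t=1,\ldots,k.
$$
A route need not move monotonically along $P$.

The sets form a \emph{cover} of $G$ if every simple path of $G$ has a route. The size of the cover is $\sum_{t}|R_{t}|$. Since an arc is itself a simple path, every arc belongs to some $R_{t}$.

\begin{lemma}\label{L-cover}
For every admissible factorization \eqref{E-fact}, there is a cover $R_{1},\ldots,R_{k}$ of $G$ such that $|R_{t}|$ is at most the number of nonconstant entries of $F_{t}$. In the in-place case, $R_{t}$ can be taken to consist of the pairs $(j,i)$ with $i\ne j$ for which $(F_{t})_{ij}$ is not identically zero.
\end{lemma}
\begin{proof}
Fix $\gamma$ with $\mathbb{0}<\gamma<\mathbb{1}$. For a simple path $P$, let $C_{P}\in\mathcal{C}(G)$ have the entry $\mathbb{1}$ on the arcs of $P$ and $\gamma$ on the other arcs. All entries of $C_{P}^{\ast}$ are at most $\mathbb{1}$. The entry from the first to the last vertex of $P$ equals $\mathbb{1}$, and an off-diagonal entry can equal $\mathbb{1}$ only if both indices lie on $P$.

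\emph{In-place factorizations.} Since all factors dominate $I$, we have $F_{t}(C)\leq C^{\ast}$. The off-diagonal entries of $C^{\ast}$ can be made smaller than any nonzero constant. Thus an off-diagonal entry of $F_{t}$ that is not identically zero is nonconstant, and the sets in the statement have the required cardinalities.

At $C=C_{P}$, some term of the matrix product leads from the first to the last vertex of $P$ and equals $\mathbb{1}$. Its $k$ factors are at most $\mathbb{1}$, so each equals $\mathbb{1}$. The indices of the term therefore lie on $P$ and form a route.

\emph{Inverse-free factorizations.} Fix a polynomial for each entry. Form a network with layers $0,\ldots,k$, whose nodes in layers $t-1$ and $t$ are the column and row indices of $F_{t}$. Each nonzero polynomial of $F_{t}$ gives a link from its column to its row. Delete the nodes that lie on no sequence of links from layer $0$ to layer $k$.

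A \emph{chain} is a sequence of consecutive links with one monomial chosen from each link. The monomial of the chain is the product of those chosen. A chain is complete if it runs from layer $0$ to layer $k$.

For a regular vector $\bm{z}$, let $C_{\bm{z}}\in\mathcal{C}(G)$ have the entry $z_{i}z_{j}^{-1}$ on each arc $(j,i)$. At $C_{\bm{z}}$, a monomial takes the value $az_{1}^{\beta_{1}}\cdots z_{n}^{\beta_{n}}$, where the rational vector $\beta$ has zero sum. We call $\beta$ the balance of the monomial.

The monomial of a complete chain from $j$ to $i$ is at most $(C_{\bm{z}}^{\ast})_{ij}\leq z_{i}z_{j}^{-1}$ for all $\bm{z}$. Hence its coefficient is at most $\mathbb{1}$ and its balance is $e_{i}-e_{j}$, where $e_{1},\ldots,e_{n}$ are the rational unit vectors.

For a node $h$, take a chain from a node $j$ of layer $0$ to $h$, and let $\beta(h)$ be $e_{j}$ plus the balance of the chain. Appending one fixed chain from $h$ to layer $k$ shows that $\beta(h)$ depends on neither $j$ nor the chain. Its components sum to $1$, so we can define $v(h)$ as the least index of a positive component. In layers $0$ and $k$, the vertex $v(h)$ is the index $h$ itself.

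Let $R_{t}$ consist of the pairs $(v(h),v(h'))$ with distinct members that come from the links $(h,h')$ of $F_{t}$. The monomials of a constant entry are bounded on the matrices $C_{\bm{z}}$, and so have zero balance. Such an entry has $\beta(h)=\beta(h')$ and gives no pair. This proves the bound on $|R_{t}|$.

At $C=C_{P}$, some complete chain from the first to the last vertex of $P$ has value $\mathbb{1}$. Since its coefficient is at most $\mathbb{1}$, its monomial involves only arcs of $P$. The exponents are nonnegative, so the same holds for each initial part of the chain. For every node $h$ of the chain, the vector $\beta(h)$ is then supported on $P$, and the vertices $v(h)$ form a route.
\end{proof}

\subsection{Paths That Avoid Given Pairs}

In the next lemma, each vertex chosen for a path forbids some vertices at later positions. Repeatedly discarding vertices with many discarded neighbours is a familiar device for expanders with a fixed set of faults \cite{Upfal}. Here the forbidden sets grow with the path and could trap it. We therefore use a continuous version of the device, which changes little when one more vertex is chosen.

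\begin{lemma}\label{L-path}
Consider an expander on $n$ vertices and an integer $L$ with $1\leq L\leq\varepsilon n$. Let $Q$ be a set of ordered pairs of vertices, with subsets $Q_{ji}\subseteq Q$ for $0\leq j<i\leq L$. Suppose that
$$
|Q|\leq\varepsilon^{2}n^{2}/L,
\qquad
|Q_{ji}|\leq2^{i-j}\varepsilon n.
$$
Then there is a simple path $v_{0},\ldots,v_{L}$ such that $(v_{j},v_{i})\notin Q_{ji}$ for all $j<i$.
\end{lemma}
\begin{proof}
Put $N_{ji}(v)=\{w:(v,w)\in Q_{ji}\}$. Let $Z_{j}$ be the set of vertices $v$ such that more than $\varepsilon n/L$ pairs of $Q$ start at $v$, or $|N_{ji}(v)|\geq4^{i-j}$ for some $i>j$. Counting pairs gives
$$
|Z_{j}|\leq\varepsilon n+\sum_{r\geq1}2^{-r}\varepsilon n=2\varepsilon n.
$$

Suppose that vertices $v_{h}\notin Z_{h}$ have been chosen for all $h<j$. For $j\leq i\leq L$, define the set of vertices so far forbidden at position $i$ by
$$
K_{i}^{j}=Z_{i}\cup\bigcup_{h<j}\bigl(\{v_{h}\}\cup N_{hi}(v_{h})\bigr).
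$$
Then $|K_{i}^{j}|\leq2\varepsilon n+L(1+\varepsilon n/L)\leq4\varepsilon n$.

The function $\varphi(z)=\min\{1,\max\{0,4z-1\}\}$ is nondecreasing and $4$-Lipschitz. It equals $0$ for $z\leq1/4$ and $1$ for $z\geq1/2$. Define real vectors by $y_{L+1}^{j}=0$ and, for $i=L,L-1,\ldots,j$,
$$
y_{i}^{j}(v)=
\begin{cases}
1,&\text{if $v\in K_{i}^{j}$},\\
\varphi\bigl((Wy_{i+1}^{j})(v)\bigr),&\text{otherwise}.
\end{cases}
$$

Each of these vectors has at most $8\varepsilon n$ nonzero components. Indeed, if this holds for $y_{i+1}^{j}$, then \eqref{I-W} gives $\|Wy_{i+1}^{j}\|^{2}\leq8\varepsilon n/10^{4}$. Fewer than $\varepsilon n$ components of $Wy_{i+1}^{j}$ can then exceed $1/4$, so $y_{i}^{j}$ has at most $5\varepsilon n$ nonzero components.

We choose the vertices one at a time, each adjacent to the preceding one, so that
\begin{equation}\label{I-inv}
y_{j}^{j}(v_{j})<1.
\end{equation}
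This condition implies $v_{j}\notin K_{j}^{j}$. Thus $v_{j}$ lies outside $Z_{j}$, differs from all earlier vertices, and satisfies $(v_{h},v_{j})\notin Q_{hj}$ for $h<j$. It is therefore enough to maintain \eqref{I-inv} up to $j=L$.

For $v_{0}$ take any vertex at which $y_{0}^{0}$ vanishes. Now assume \eqref{I-inv} for some $j<L$. By the definition of $\varphi$,
$$
(Wy_{j+1}^{j})(v_{j})<1/2.
$$

To measure the effect of choosing $v_{j}$, put $g_{i}=y_{i}^{j+1}-y_{i}^{j}$ for $j<i\leq L+1$. Since $K_{i}^{j}\subseteq K_{i}^{j+1}$, downward induction gives $0\leq g_{i}\leq y_{i}^{j+1}$. In particular, \eqref{I-W} applies to $g_{i}$.

For $i\leq L$, the set $\{v_{j}\}\cup N_{ji}(v_{j})$ has at most $4^{i-j}$ elements, because $v_{j}\notin Z_{j}$. On this set $g_{i}\leq1$. Outside it, the sets $K_{i}^{j}$ and $K_{i}^{j+1}$ agree, and so $g_{i}\leq4Wg_{i+1}$. It follows that
$$
\|g_{i}\|\leq2^{i-j}+\|g_{i+1}\|/25.
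$$
Since $g_{L+1}=0$, we obtain $\|g_{j+1}\|\leq\sum_{r\geq1}2^{r}25^{1-r}<3$, and then
$$
(Wy_{j+1}^{j+1})(v_{j})
\leq
(Wy_{j+1}^{j})(v_{j})+\|Wg_{j+1}\|
<
\frac{1}{2}+\frac{3}{100}
<
1.
$$

The left side is the average of $y_{j+1}^{j+1}$ over the neighbours of $v_{j}$. Some neighbour $v_{j+1}$ thus satisfies \eqref{I-inv} with $j+1$ in place of $j$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{T-main}
There is an absolute constant $c>0$ such that the following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item Every pattern with $n$ vertices and $m\geq1$ arcs has a factorization that is both inverse-free and in-place, and has size at most
$$
16n\sqrt{m(1+\ln(1+m/n))}.
$$
\item There is a strongly connected pattern $G_{n}$ of degree $2$ on $n$ vertices over which every admissible factorization has size at least $cn^{3/2}$.
\item If $n\leq m\leq n(n-1)$, there is a pattern with $n$ vertices and at most $m$ arcs over which every admissible factorization has size at least $cn\sqrt{m}$.
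\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, put $\Lambda=1+\ln(1+m/n)$ and apply Lemma~\ref{L-upper} with
$$
\ell=\left\lceil n\sqrt{\Lambda/m}\right\rceil\leq2n\sqrt{\Lambda/m}.
$$
If $m\geq n^{3/2}$, then $\ln n\leq2\Lambda$. Otherwise $\ell\geq n^{1/4}\geq(\ln n)/2$. In both cases $(\ln n)/\ell\leq2\Lambda$. Viewed as a product of $2\ell+1$ factors, \eqref{E-new} is of both types and has size at most
$$
2\ell m+12n^{2}\Lambda/\ell\leq16n\sqrt{m\Lambda}.
$$

By Lemma~\ref{L-cover}, it suffices to prove the other two statements for covers. We treat expanders first, and then change the degree.

Let $R_{1},\ldots,R_{k}$ be a cover of size $\sigma$ of an expander on $n\geq n_{\ast}$ vertices. Put $Q=R_{1}\cup\cdots\cup R_{k}$ and $f=|Q|$. Since $Q$ contains all arcs, $\sigma\geq f\geq n$. We claim that
\begin{equation}\label{I-fs}
f\sigma\geq\varepsilon^{3}n^{3}/4.
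\end{equation}

This is clear if $f>\varepsilon^{2}n^{2}$. Otherwise, the integer $L=\lfloor\varepsilon^{2}n^{2}/f\rfloor$ satisfies $1\leq L\leq\varepsilon n$. Suppose that $\sigma\leq L\lfloor\varepsilon n\rfloor$. List the pairs of $R_{1}$, then those of $R_{2}$, and so on. Cut the list into consecutive segments $S_{0},\ldots,S_{L-1}$ of at most $\varepsilon n$ pairs each, and apply Lemma~\ref{L-path} to the sets
$$
Q_{ji}=S_{j}\cup\cdots\cup S_{i-1}.
$$

Take a route for the resulting path $v_{0},\ldots,v_{L}$. Its steps between distinct vertices form a subsequence of the list. We show by induction that a step taken from $S_{h}$ ends at a vertex $v_{i}$ with $i\leq h$. The step starts at $v_{0}$ or at the end of an earlier step, and hence at some $v_{j}$ with $j\leq h$. If $i>h$, then $(v_{j},v_{i})\in Q_{ji}$, which is excluded.

So the route never reaches $v_{L}$, a contradiction. We conclude that
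$$
\sigma>L\lfloor\varepsilon n\rfloor\geq\frac{\varepsilon^{2}n^{2}}{2f}\cdot\frac{\varepsilon n}{2},
$$
which proves \eqref{I-fs}. As $f\leq\sigma$, we also have
\begin{equation}\label{I-s}
\sigma\geq(\varepsilon n)^{3/2}/2.
\end{equation}

To prove the second statement, take an expander $H$ on $n_{0}=\lfloor n/(2d)\rfloor$ vertices. Replace each vertex $v$ by a directed path $P_{v}$ with at least $2d$ vertices, using $n$ vertices in all. Replace each arc $(v,w)$ by an arc from one of the last $d$ vertices of $P_{v}$ to one of the first $d$ vertices of $P_{w}$, using each of these vertices once. The resulting pattern $G_{n}$ has degree $2$, and is strongly connected because $H$ is.

Every simple path of $H$ lifts to a simple path of $G_{n}$. Hence, if we contract each $P_{v}$ to $v$ and drop pairs with equal members, a cover of $G_{n}$ becomes a cover of $H$. Neither $k$, $\sigma$ nor $f$ increases. It remains to apply \eqref{I-s} to $H$.

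For the third statement, put $b=\lfloor m/n\rfloor$ and $n_{0}=\lfloor n/(db)\rfloor$. If $n_{0}<n_{\ast}$, then $m>n^{2}/(dn_{\ast})$. Any pattern with $m$ arcs will do in this case, since its covers have size at least $m=\Omega(n\sqrt{m})$.

If $n_{0}\geq n_{\ast}$, take an expander $H$ on $n_{0}$ vertices. Replace each vertex by $b$ copies and each arc by all $b^{2}$ arcs between the copies, and add isolated vertices to reach order $n$. There are $dn_{0}b^{2}\leq m$ arcs.

Given a cover of size $\sigma$, choose one copy of each vertex of $H$ independently and uniformly. The pairs with both members chosen form a cover of $H$. A pair survives with probability at most $b^{-2}$, so for some choice this cover has size at most $\sigma/b^{2}$. By \eqref{I-s},
$$
\sigma\geq b^{2}(\varepsilon n_{0})^{3/2}/2=\Omega(n^{3/2}b^{1/2})=\Omega(n\sqrt{m}).
$$
This completes the proof.
\end{proof}

\subsection{Particular Cases and Extensions}

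From now on, $\delta\geq2$ is a fixed bound on the degree, implied constants may depend on $\delta$, and $n$ is sufficiently large. The worst-case size for a class of patterns is the maximum, over the class, of the least size of a factorization of the stated kind.

We start with reducible matrices. With blocks of order $b$, the block formula \eqref{E-block} has size of order $nb$. It can be improved by a factor of order $\sqrt{b}$, and by no more.

\begin{corollary}
Let $2\leq b\leq n$. For patterns of degree at most $\delta$ whose strongly connected components have at most $b$ vertices, the worst-case size of an admissible factorization is $\Theta(n\sqrt{b})$.
\end{corollary}
\begin{proof}
Replace each $D_{i}^{\ast}$ in \eqref{E-block} by the factorization of Theorem~\ref{T-main} for its block, extended by the identity. Blocks of bounded order can be left as they are. The size becomes $O(n+\sum_{i}n_{i}^{3/2})=O(n\sqrt{b})$.

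For the lower bound with large $b$, take $\lfloor n/b\rfloor$ disjoint copies of $G_{b}$ and add isolated vertices. The pairs of a cover that lie inside one copy form a cover of that copy, and so number $\Omega(b^{3/2})$. For bounded $b$, disjoint cycles of length two give $\Omega(n)$.
\end{proof}

The bound does not depend on the solution being written as a matrix product. Consider a straight-line program with the operations $\oplus$ and $\otimes$, whose inputs are the components of $\bm{u}$, the nonzero entries of $C$, and nonzero constants. Suppose that it computes $C^{\ast}\bm{u}$ for all $C\in\mathcal{C}(G)$ and all regular $\bm{u}$.

\begin{corollary}
For patterns of degree at most $\delta$, the least number of operations that depend on $\bm{u}$ in such a program is $\Theta(n^{3/2})$ in the worst case.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{E-new}. For the lower bound, delete the operations that feed no output, and expand the others as polynomials. Scaling $\bm{u}$ shows that every monomial of an output has degree one in $\bm{u}$. The monomials of an intermediate result, when multiplied by one common monomial, all occur in an output. Thus every intermediate result is homogeneous of degree zero or one in $\bm{u}$.

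A result of degree one is either the sum of two earlier results of degree one, or the product of one such result with a polynomial in $C$. Appending it to the vector of earlier results of degree one is multiplication by a matrix with at most one nonconstant entry. A last constant matrix selects the outputs. We obtain an inverse-free factorization, to which Theorem~\ref{T-main} applies.
\end{proof}

The formula of \cite{Krivulin12} has two factors, whereas \eqref{E-new} uses about $\sqrt{n}$. The next result covers the whole range. For two factors, the argument is in the spirit of the separator bounds for hub labels in \cite{BlumStorandt}.

\begin{theorem}\label{T-depth}
For patterns of degree at most $\delta$, the worst-case size of an admissible factorization with at most $k$ factors is $\Theta(n^{2})$ if $k\in\{1,2\}$, and is
$$
\Theta\left(n^{3/2}+\frac{n^{2}}{k\log(2+n/k^{2})}\right)
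$$
uniformly for $k\geq3$.
\end{theorem}
\begin{proof}
For $k\leq2$, the single factor $C^{\ast}$ gives the upper bound. For $3\leq k\leq\sqrt{n}$, put
$$
a=\left\lfloor\frac{k-1}{2}\right\rfloor,
\qquad
r=\left\lceil\frac{\ln(2+n/k^{2})}{2\ln(\delta+1)}\right\rceil,
\qquad
\ell=ar.
$$
In \eqref{E-new}, write each power $(I\oplus C)^{\ell}$ as $a$ factors equal to $(I\oplus C)^{r}$. These factors have at most
$$
2an(\delta+1)^{r}=O\left(kn\sqrt{2+n/k^{2}}\right)=O(n^{3/2})
$$
nonconstant entries in all. Moreover, $\ell=\Omega(k\log(2+n/k^{2}))=\Omega(\log n)$, and so $|R|=O(n^{2}/\ell)$. For $k>\sqrt{n}$, use the construction for $\lfloor\sqrt{n}\rfloor$ factors.

By Lemma~\ref{L-cover} and the contraction of $G_{n}$, it is enough to prove the lower bounds for a cover $R_{1},\ldots,R_{k}$ of size $\sigma$ of an expander on $n$ vertices. Empty sets $R_{t}$ are allowed. The term $n^{3/2}$ comes from \eqref{I-s}. To get the other term, define
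$$
r_{t}=\left\lceil\log_{2}\left(1+\frac{|R_{t}|}{\varepsilon n}\right)\right\rceil,
\qquad
\tau_{t}=r_{1}+\cdots+r_{t},
\qquad
L=\tau_{k}+1,
$$
with $\tau_{0}=0$. Let $Q$ be the union of all $R_{t}$, and let $Q_{ji}$ be the union of those with $j\leq\tau_{t-1}$ and $\tau_{t}<i$. Over these $t$, the numbers $r_{t}$ sum to at most $i-j$, whence
$$
|Q_{ji}|\leq\varepsilon n\sum_{t}(2^{r_{t}}-1)\leq2^{i-j}\varepsilon n.
$$

Suppose that $\sigma L\leq\varepsilon^{2}n^{2}$. Since $\sigma\geq n$, we have $L\leq\varepsilon n$, and Lemma~\ref{L-path} gives a path $v_{0},\ldots,v_{L}$. No pair of $R_{t}$ leads from $v_{j}$ with $j\leq\tau_{t-1}$ to $v_{i}$ with $i>\tau_{t}$. By induction, a route has $w_{t}\in\{v_{0},\ldots,v_{\tau_{t}}\}$, and so cannot end at $v_{L}$. This contradiction shows that $\sigma L>\varepsilon^{2}n^{2}$.

If $\sigma\geq n^{2}/k$, the required bound holds. Otherwise it follows from the last inequality, because concavity gives
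$$
L\leq1+k+k\log_{2}\left(1+\frac{\sigma}{\varepsilon nk}\right)=O\bigl(k\log(2+n/k^{2})\bigr).
$$

It remains to treat $k=2$, which includes $k=1$. In an expander, disjoint vertex sets $U$ and $V$ with no edges between them satisfy $|U||V|\leq(n/200)^{2}$, as is seen by applying $W$ to their indicator vectors. Hence the removal of at most $n/1000$ vertices leaves a component with at least $0.9n$ vertices, which we call large. Indeed, the components could otherwise be split into two groups of at least $0.09n$ vertices each.

Suppose that $\sigma\leq n^{2}/10^{5}$, and put
$$
X_{v}=\{v\}\cup\{z:(v,z)\in R_{1}\},
\qquad
Y_{w}=\{w\}\cup\{z:(z,w)\in R_{2}\}.
$$
At most $n/50$ of the sets $X_{v}$, and at most $n/50$ of the sets $Y_{w}$, have more than $n/1000$ elements. Choose $v$ and $w$ independently and uniformly. With probability at least $1-2/50-2/10>0$, the vertex $w$ lies in a large component after $X_{v}$ is removed, and $v$ lies in a large component after $Y_{w}$ is removed.

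These two components intersect, so some simple path from $v$ to $w$ avoids $X_{v}\cap Y_{w}$. The middle vertex of a route for this path must lie in $X_{v}\cap Y_{w}$, which is a contradiction.
\end{proof}

Next we limit the storage. The \emph{fill} of an in-place factorization is the number of off-diagonal positions at which at least one factor is not identically zero.

\begin{corollary}
Let $2\delta n\leq f\leq n^{3/2}$. For patterns of degree at most $\delta$, the worst-case size of an in-place factorization with fill at most $f$ is $\Theta(n^{3}/f)$.
\end{corollary}
\begin{proof}
The lower bound for $G_{n}$ follows from Lemma~\ref{L-cover}, contraction and \eqref{I-fs}. For the upper bound, apply Lemma~\ref{L-upper} with $\ell=\lceil Kn^{2}/f\rceil\geq\sqrt{n}$. If the constant $K$ is large enough, then $|R|\leq f/2$. The fill is at most $\delta n+f/2\leq f$, and the size is $O(n\ell+f)=O(n^{3}/f)$.
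\end{proof}

Finally, we show that admissibility cannot simply be dropped from Theorem~\ref{T-main}. If rectangular factors and arbitrary entries are allowed together, the entries can encode a search that depends on the data, and the sampling method of \cite{UllmanYannakakis} applies.

Let the pattern have $m=O(n)$ arcs. Split the vertices into $h=\lceil n/b\rceil$ groups of at most $b$ vertices, and put $\ell=\lceil3b\ln n\rceil$. One random representative from each group misses a given set of $\ell$ vertices with probability at most $e^{-\ell/b}\leq n^{-3}$. For a given $C$, fix one optimal simple path for each nonzero entry of $C^{\ast}$. Some choice of representatives then meets both the first $\ell$ and the last $\ell$ vertices of each of these paths that has more than $2\ell$ arcs.

Let $S=S(C)$ be the $h\times n$ matrix that selects these representatives. As in Lemma~\ref{L-upper},
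$$
C^{\ast}
=
(I\oplus C)^{\ell}
\begin{pmatrix}I&S^{\top}\end{pmatrix}
\begin{pmatrix}I&\mathbb{0}\\ \mathbb{0}&SC^{\ast}S^{\top}\end{pmatrix}
\begin{pmatrix}I\\ S\end{pmatrix}
(I\oplus C)^{\ell}.
$$
The size is at most $2\ell m+2n+h^{2}$, which is $O(n^{4/3}\log^{2/3}n)$ for $b=\lceil(n/\ln n)^{1/3}\rceil$.

\section{Conclusion}

The limits to improving the factorized solution of problem \eqref{P-main} have been found for inverse-free and in-place factorizations that serve a whole pattern. For patterns of bounded degree, the worst-case size drops from order $n^{2}$ to order $n^{3/2}$ and no further. Reaching this size takes $\Omega(\sqrt{n})$ factors, while two factors give no asymptotic gain.

When $m/n$ is unbounded, the two bounds differ by a factor $O(\sqrt{\log(2m/n)})$, and the exact order is left open. The set of pairs in \eqref{E-new} is obtained by a probabilistic argument, and a deterministic polynomial-time construction of the same size would also be of interest.

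\end{document}
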